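\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{proposition}[teo]{Proposition}
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Sp}{\mathbb S}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Critical order for the fractional Schr\"odinger equation]{The fractional Schr\"odinger equation on compact manifolds: The critical order for controllability}
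\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Fractional Schr\"odinger equation, Observability, Critical order, Diophantine approximation}

\begin{abstract}
An open subset $\omega$ of a closed Riemannian manifold has a critical order $\sigma_*$: the equation $i\partial_tu+(-\Delta_g)^{\sigma/2}u=0$ is observable from $\omega$ in every time if $\sigma>\sigma_*$, and in no time if $\sigma<\sigma_*$. We determine which values of $\sigma_*$ occur. Every closed surface carries a smooth metric for which each number in $[1,\infty]$ is the critical order of some open set, in general with irregular boundary. For a family of real-analytic metrics $g_\alpha$ on $\Sp^3\times\Sp^1$, with $\alpha$ irrational, and a fixed open set with analytic boundary, the critical order is one plus the irrationality exponent of $\alpha$, and we compute the minimal control time for every order. Finally, above the critical order, the nonlinear equation is exactly controllable in any time for small data in $H^s$, $d/2<s<\sigma$, and for all such data if $\sigma$ is not an even integer.
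\end{abstract}
\maketitle

\section{Introduction}

\subsection{Presentation of the model}
Let $(M,g)$ be a closed connected Riemannian manifold of dimension $d\ge2$, let $\Lambda=\sqrt{-\Delta_g}$, and let $\omega\subset M$ be a nonempty open set. We consider
\begin{equation}\label{nls}
\begin{cases}
i\partial_tu+\Lambda^\sigma u+P'(|u|^2)u=h,&\text{on }M\times(0,T),\\
u(x,0)=u_0(x),&x\in M,
\end{cases}
\end{equation}
where $\sigma>0$, $P$ is a real polynomial, and the control $h$ vanishes outside $\omega$. This family contains the half-wave equation ($\sigma=1$), the Schr\"odinger equation ($\sigma=2$) and the fourth-order Schr\"odinger equation ($\sigma=4$).

Capistrano-Filho and Pampu \cite{CP} studied the control of \eqref{nls} for all $\sigma\ge2$ at once. They assume a unique continuation property and the \emph{Geometric Control Condition} (GCC), which says that every geodesic meets $\omega$. In their Problem $\mathcal B$ they ask how GCC is related to controllability for this family. GCC does not involve $\sigma$, whereas a wave of frequency $\lambda$ travels with speed $\sigma\lambda^{\sigma-1}$. This suggests fixing the geometry and letting the order vary.

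\subsection{Setting of the problem}
We write $\|\cdot\|$ for the norm of $L^2(M)$ and $\|\cdot\|_E$ for that of $L^2(E)$. By duality, the linear equation is exactly controllable in $L^2(M)$ in time $T$ if and only if
\begin{equation}\label{obs}
\|f\|^2\le C\int_0^T\|e^{it\Lambda^\sigma}f\|_\omega^2\,dt,\qquad f\in L^2(M).
\end{equation}
With $\inf\emptyset=\infty$, define the \emph{minimal time} and the \emph{critical order} of $(M,g,\omega)$ by
\[
T_*(\sigma)=\inf\{T>0:\eqref{obs}\text{ holds for some }C\},\qquad
\sigma_*=\inf\{\sigma>0:T_*(\sigma)<\infty\}.
\]
Raising the order can only help (see \cite{Mi}, or Proposition \ref{packets} below):
\begin{equation}\label{dich}
T_*(\sigma)=\infty\quad\text{for }\sigma<\sigma_*,\qquad T_*(\sigma)=0\quad\text{for }\sigma>\sigma_*.
\end{equation}

\medskip
\noindent\textbf{Critical order problem:} Which numbers are critical orders? In particular, is there an order beyond which more dispersion never produces a new control region?

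\subsection{State of the art}
We have not found this question in the literature, but several results can be read in terms of $\sigma_*$.

\subsubsection{Orders up to two}
Maci\`a \cite[Theorem 1]{Ma}, extending \cite{BLR,Le}, proved that $\sigma_*\ge1$ if $\overline\omega\ne M$ and that $\sigma_*\le1$ under GCC. On negatively curved surfaces, the estimate of Dyatlov, Jin and Nonnenmacher \cite{DJN} gives $\sigma_*\le1$ for every $\omega$. A strip in the flat torus has $\sigma_*=2$, by Jaffard \cite{Ja} and Zhu \cite{Zhu}. Green and Kleinhenz \cite{GK} found a transition at the same order in $\R^d$. The sharp resolvent bounds of Christianson and Wunsch \cite{CW} for degenerate hyperbolic geodesics correspond to the orders $2m/(m+1)$, with $m\ge2$ an integer.

\subsubsection{Orders above two}
On the round sphere, $\sigma_*=\infty$ whenever $\overline\omega$ misses a great circle \cite[Theorem 2]{Ma}. Transitions between long time scales were studied for integrable systems in \cite{AFM}, and for Zoll manifolds by Maci\`a and Rivi\`ere \cite{MR1}. In the latter work a secondary flow appears on a time scale that corresponds to $\sigma=3$. We know of no earlier example in which $\sigma_*$ is irrational, or finite and larger than $3$.

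\subsubsection{The nonlinear equation}
For $\sigma=2$, unique continuation under GCC is treated in \cite{LL} and the references given there. Niu and Xiang \cite{NX} proved small-time global controllability of the cubic equation on a torus.

\subsection{Main results}
Our first theorem solves the problem in the lowest possible dimension. For sets that are not dense, the known bound $\sigma_*\ge1$ is the only restriction.

\begin{teo}[Every order is critical]\label{thA}
Every closed connected surface $M$ carries a smooth metric $g$ with the following property. For each $\sigma_0\in[1,\infty]$ there is a nonempty open set $\omega\subset M$ whose critical order is $\sigma_0$.
\end{teo}

For $1<\sigma_0<\infty$, the complement of our set $\omega$ consists of a closed geodesic and infinitely many thin tubes accumulating on it. The next theorem shows that above order two such irregularity is not needed, if the dimension is allowed to grow.

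Let $\T=\R/2\pi\Z$ and $D=-i\partial$. Write the points of $\Sp^3\subset\mathbb C^2$ as $(z,z')=(e^{i\vartheta}\cos r,e^{i\vartheta'}\sin r)$, and put
\[
Z=D_\vartheta+D_{\vartheta'},\qquad Q=D_{\vartheta'}-D_\vartheta.
\]
On $M_k=(\Sp^3\times\T_x)^k$, an index $j$ refers to the $j$-th factor, and $\Delta_j$ is the Laplacian of the $j$-th round sphere. For $\alpha\in\R^k$ set
\begin{equation}\label{H}
H_\alpha=\sum_{j=1}^k\left(-\Delta_j+V_j^2+V_jQ_j\right),\qquad V_j=D_{x_j}-\alpha_jZ_1.
\end{equation}
We shall see that $H_\alpha=-\Delta_{g_\alpha}$ for a real-analytic metric $g_\alpha$, and that these metrics are locally isometric to one another. Fix $0<\rho<\pi/4$ and let
\begin{equation}\label{omega}
\omega=\omega_1\cup\dots\cup\omega_k,\qquad \omega_j=\{2\re(z_j'\overline{z_j})<\cos\rho\}.
\end{equation}
For $k=1$, the boundary of $\omega$ is an analytic hypersurface. Let $\langle\xi\rangle$ be the distance from $\xi\in\R^k$ to $\Z^k$ in the maximum norm.

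\begin{teo}[Exact minimal time]\label{thB}
For $(M_k,g_\alpha,\omega)$ one has $T_*(\sigma)=\infty$ if $\sigma\le2$, and
\[
T_*(\sigma)=\frac{2\rho}{\sigma\,c_\sigma(\alpha)},\qquad c_\sigma(\alpha):=\liminf_{n\to\infty}n^{\sigma-2}\langle n\alpha\rangle,
\]
if $\sigma>2$, with the conventions $1/0=\infty$ and $1/\infty=0$.
\end{teo}

\begin{cor}\label{corB}
\begin{itemize}
\item[(i)] If $k=1$ and $\alpha$ is irrational, then $\sigma_*=1+\mu(\alpha)$, where $\mu(\alpha)\in[2,\infty]$ is the irrationality exponent of $\alpha$.
\item[(ii)] For all $\sigma_0\in(2,\infty)$ and $T_0\in[0,\infty]$ there are $k$, $\alpha$ and a constant multiple of $g_\alpha$ for which the set \eqref{omega} has $\sigma_*=\sigma_0$ and $T_*(\sigma_0)=T_0$.
\end{itemize}
\end{cor}

For example, let $k=1$ and let $\alpha$ be the golden ratio. Then the Schr\"odinger equation is controllable in no time, the equation of order three has minimal time $2\sqrt5\rho/3$, and the fourth-order equation is controllable in every time. Minimal times of arithmetic origin are familiar in the pointwise control of the heat equation \cite{Do}.

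Finally, in the algebra range of Sobolev spaces, the condition $\sigma>\sigma_*$ can take the place of GCC in the nonlinear problem.

\begin{teo}[Nonlinear controllability]\label{thC}
Let $d/2<s<\sigma$ and $T>T_*(\sigma)$. If $u_0,u_1\in H^s(M)$ are small enough, there is $h\in L^2(M\times(0,T))$, vanishing outside $\omega\times(0,T)$, such that \eqref{nls} has a solution $u\in C([0,T];H^s(M))$ with $u(T)=u_1$. If $\sigma$ is not an even integer, this holds for all $u_0,u_1\in H^s(M)$.
\end{teo}

The energy space $H^{\sigma/2}(M)$ is covered when $d<\sigma$. No sign condition on $P$ is needed.

\subsection{Heuristic and structure of the paper}
In unit time, a wave of frequency $\lambda$ covers a distance of order $\lambda^{\sigma-1}$. On a surface of curvature one, a tube of width $w$ around a geodesic can hold this wave only if $\lambda\gtrsim w^{-2}$. Thin tubes of length $w^{2-2\sigma_0}$ therefore obstruct exactly the orders below $\sigma_0$. To prove Theorem \ref{thA} we must fit such very long tubes into a small set without trapping anything else. We do this near an elliptic closed geodesic with Liouville rotation number.

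In Theorem \ref{thB} the slow waves are concentrated on Hopf circles. A wave with momentum $n$ along the circle drifts sideways with speed at least about $\sigma n^{\sigma-2}\langle n\alpha\rangle$, and it has to cross a cap of diameter $2\rho$. The difficulty is to exclude other, accidental, near-degeneracies of the spectrum. For this we use Fermat's theorem on squares in arithmetic progression.

Section \ref{sec2} reduces observability to estimates on spectral windows. Sections \ref{sec3}, \ref{sec4} and \ref{sec5} prove Theorems \ref{thA}, \ref{thB} and \ref{thC}, respectively. Section \ref{sec6} lists open problems.

\section{Preliminaries}\label{sec2}

The results of this section are variants of the wave packet criteria of \cite{RTTT,Mi} and of the compactness--uniqueness argument of \cite{BLR}. We give proofs because Theorem \ref{thB} needs a version with no loss in the time.

\begin{lemma}\label{windows}
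Let $A=\Lambda^\sigma$ and $T,c>0$. Assume that for every $L>0$ there is $\tau_L$ such that
\[
\int_0^T\|e^{itA}f\|_\omega^2\,dt\ge c\|f\|^2\qquad\text{whenever }f=\one_{[\tau,\tau+L]}(A)f,\quad\tau\ge\tau_L.
\]
Then $T_*(\sigma)\le T$.
\end{lemma}

\begin{proof}
For $\chi\in L^1(\R)$ put
\begin{equation}\label{gram}
G_\chi=\int\chi(t)e^{-itA}\one_\omega e^{itA}\,dt,\qquad\text{so that }\|G_\chi\|\le\|\chi\|_{L^1}.
\end{equation}
Take $\chi=\one_{[0,T]}$ and $\Pi_\tau=\one_{[\tau,\tau+L]}(A)$. Let $\Phi_L$ be the Fej\'er kernel, whose Fourier transform is $(1-|\xi|/L)_+$. Expanding $f$ in eigenfunctions gives
\[
\frac1L\int_\R(G_\chi\Pi_\tau f,\Pi_\tau f)\,d\tau=(G_{\chi*\Phi_L}f,f),\qquad\frac1L\int_\R\|\Pi_\tau f\|^2d\tau=\|f\|^2.
\]
Choose $L$ with $\|\chi*\Phi_L-\chi\|_{L^1}\le c/2$. Then $(G_\chi f,f)\ge\frac c2\|f\|^2$ on the range of $\one_{(\tau_L+L,\infty)}(A)$, which has finite codimension. Hence, for $t\ge T$, the kernel $\mathcal N(t)$ of $G_{\one_{[0,t]}}$ is finite dimensional, and \eqref{obs} holds in time $t$ if $\mathcal N(t)=\{0\}$.

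Let $T'>T$. Since $\mathcal N(t)$ decreases with $t$, it is constant on some interval $[t,t+\eps]\subset(T,T')$. For $0\le t'\le\eps$ we get $e^{it'A}\mathcal N(t)=e^{it'A}\mathcal N(t+\eps)\subset\mathcal N(t)$, so $\mathcal N(t)$ is invariant under the group. If it were nontrivial, it would contain an eigenfunction of $\Delta_g$ vanishing on $\omega$, contrary to elliptic unique continuation. Thus \eqref{obs} holds in time $T'$.
\end{proof}

Let $\E(\lambda,\delta)$ be the span of the eigenfunctions of $\Lambda$ with eigenvalues in $[\lambda-\delta,\lambda+\delta]$.

\begin{proposition}\label{packets}
Consider the following property: there is $c>0$ such that, for all large $\lambda$,
\begin{equation}\label{wp}
\|f\|_\omega\ge c\|f\|\qquad\text{for all }f\in\E(\lambda,c\lambda^{1-\sigma}).
\end{equation}
If $T_*(\sigma)<\infty$, then \eqref{wp} holds. If \eqref{wp} holds, then $T_*(\sigma')=0$ for all $\sigma'>\sigma$. In particular, \eqref{dich} is true.
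\end{proposition}

\begin{proof}
For large $\lambda$ and $f$ as in \eqref{wp}, we have $\|e^{it\Lambda^\sigma}f-e^{it\lambda^\sigma}f\|\le2\sigma c|t|\,\|f\|$. Inserting this in \eqref{obs} and taking $c$ small gives the first claim. For the second, fix $L$ and let $\tau$ be large. The range of $\one_{[\tau,\tau+L]}(\Lambda^{\sigma'})$ then lies in $\E(\lambda,c\lambda^{1-\sigma})$ with $\lambda=\tau^{1/\sigma'}$. So Lemma \ref{windows} applies for every $T>0$, with constant $c^2T$.
\end{proof}

\section{Critical orders on a surface}\label{sec3}

\subsection{The metric and the control region}
Using continued fractions, choose an irrational $\beta\in(0,1)$ and increasing integers $q_n\ge2^n$ such that
\[
0<\theta_n:=\dist(q_n\beta,\Z)\le e^{-q_n}.
\]
Put $\ell=2\pi/\beta$. Then
\begin{equation}\label{return}
2\pi q_n\equiv\pm\ell\theta_n\pmod\ell.
\end{equation}
Embed an annulus in $M$, and let $g$ be any smooth metric for which $M$ contains the band
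\[
B=(-1,1)_r\times(\R/\ell\Z)_\phi,\qquad g=dr^2+\cos^2r\,d\phi^2.
\]
Let $\varpi:\widetilde B=(-1,1)\times\R\to B$ be the covering map. On $\widetilde B$ define
\begin{align*}
W_n&=\cos r\cos\phi+i\left(\cos(1/q_n)\cos r\sin\phi+\sin(1/q_n)\sin r\right),\\
Y_n&=\cos(1/q_n)\sin r-\sin(1/q_n)\cos r\sin\phi.
\end{align*}
The map $(W_n,Y_n):\widetilde B\to\Sp^2\subset\mathbb C\times\R$ is given by spherical coordinates followed by a rotation. It is therefore a local isometry, and $\{Y_n=0\}$ is a geodesic.

Fix $\sigma_0\in(1,\infty)$ and set
\[
w_n=\theta_n^{1/(2\sigma_0-1)},\qquad L_n=\frac{w_n}{\theta_n}=w_n^{2-2\sigma_0},\qquad K_n=\varpi\{|Y_n|\le w_n,\ |\phi|\le L_n\}.
\]
Since $w_n$ is exponentially small in $q_n$, we have $K_n\subset\{|r|\le2/q_n\}$ for large $n$. Thus, for a large $n_0$ to be chosen below,
\[
K=\{r=0\}\cup\bigcup_{n\ge n_0}K_n
\]
is a compact subset of $\{|r|\le1/4\}$. We take $\omega=M\setminus K$.

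\subsection{Observability above $\sigma_0$}
In this subsection $\sigma>\sigma_0$, $\delta=\lambda^{1-\sigma}$, and $f\in\E(\lambda,\delta)$ has norm one. The frequency $\lambda$ is larger than a threshold that may depend on $\sigma$ but not on $n$. The constants $C,c$ do not depend on $\sigma$, $\lambda$, $n$ or $n_0$.

We expand functions on $B$ as $f=\sum_{\eta\in\beta\Z}f_\eta(r)e^{i\eta\phi}$. The first lemma separates the waves that cross the band from those that stay in it.

\begin{lemma}\label{split}
On $\{|r|\le1/4\}$ one has $f=f^0+u^++u^-$, where
\[
\|f^0\|^2_{\{|r|\le a\}}\le Ca\qquad(0<a\le1/4),
\]
and where $u^\pm\in C_0^\infty(B)$ contains only frequencies with $\pm\eta\ge\lambda\cos\frac12$ and satisfies
\begin{equation}\label{quasi}
\|u^\pm\|\le1,\qquad\|(\Delta_g+\lambda^2)u^\pm\|\le4\lambda\delta.
\end{equation}
\end{lemma}

\begin{proof}
Let $F=(\Delta_g+\lambda^2)f$. Then $\|F\|\le3\lambda\delta$, $\|\nabla f\|\le2\lambda$, and
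\begin{equation}\label{ode}
f_\eta''-\tan r\,f_\eta'+U_\eta f_\eta=F_\eta,\qquad U_\eta=\lambda^2-\frac{\eta^2}{\cos^2r}.
\end{equation}
Let $f^0$ and $f^\pm$ be the parts of $f$ with $|\eta|<\lambda\cos\frac12$ and $\pm\eta\ge\lambda\cos\frac12$, respectively.

For the modes of $f^0$ and $|r|\le1/4$, we have $c\lambda^2\le U_\eta\le\lambda^2$ and $|U_\eta'|\le C\lambda^2$. The energy $e_\eta=|f_\eta'|^2+U_\eta|f_\eta|^2$ therefore satisfies $|e_\eta'|\le Ce_\eta+|F_\eta|^2$. Hence
\[
\sum_\eta\sup_{|r|\le1/4}|f_\eta|^2\le C\lambda^{-2}\sum_\eta\int_{-1/4}^{1/4}(e_\eta+|F_\eta|^2)\,dr\le C,
\]
which gives the bound on $f^0$.

For the modes of $f^\pm$ and $|r|\ge0.6$, we have $U_\eta\le-c\lambda^2$. Let $\psi(r)$ be a real cutoff supported in $\{0.6<|r|<1\}$. Multiply \eqref{ode} by $\psi^2\overline{f_\eta}\cos r$, integrate and sum. This gives
\[
\|\partial_r(\psi f^\pm)\|+\lambda\|\psi f^\pm\|\le C_\psi\left(\|f^\pm\|_{\supp\psi}+\delta\right).
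\]
We iterate this more than $\sigma+1$ times with nested cutoffs. It follows that $f^\pm$ and $\partial_rf^\pm$ have norm at most $C_\sigma\delta$ on $\{0.7\le|r|\le0.9\}$. Fix a cutoff $0\le\chi(r)\le1$, equal to $1$ for $|r|\le0.7$ and to $0$ for $|r|\ge0.9$. Then $u^\pm=\chi f^\pm$ satisfies \eqref{quasi} for large $\lambda$.
\end{proof}

We shall use the following case of a theorem of Burq and Zuily \cite[Theorem 1.1]{BZ}. For $v\in H^2(\Sp^2)$, large $\lambda$ and $w>0$,
\begin{equation}\label{bz}
\|v\|^2_{\{|x_3|\le w\}}\le Cw\lambda^{1/2}\left(\|v\|_{\Sp^2}+\lambda^{-1}\|(\Delta+\lambda^2)v\|_{\Sp^2}\right)^2.
\end{equation}
The estimate is trivial when $w\lambda^{1/2}\ge1/2$.

\begin{lemma}\label{three}
Let $u$ be $u^+$ or $u^-$.
\begin{itemize}
\item[(i)] If $w>0$ and $I$ is an interval of length one, then $\|u\|^2_{\varpi\{|Y_n|\le w,\ \phi\in I\}}\le Cw\lambda^{1/2}$.
\item[(ii)] If $E\subset\R/\ell\Z$ is measurable, then $\|u\|^2_{\{\phi\in E\}}\le C|E|^{1/2}$.
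\item[(iii)] There is $\kappa\in\mathbb C$ with $|\kappa|=1$ and $\|u(\cdot,\cdot+2\pi)-\kappa u\|\le C\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Lift $u$ to $\widetilde B$ and multiply it by a cutoff in $\phi$ that equals $1$ on $I$ and is supported in an interval of length $3$. Transplant the result to $\Sp^2$ by $(W_n,Y_n)$. By \eqref{quasi}, $\|\nabla u\|\le C\lambda$. The resulting function $v$ thus satisfies $\|v\|_{\Sp^2}+\lambda^{-1}\|(\Delta+\lambda^2)v\|_{\Sp^2}\le C$, and \eqref{bz} applies.

(ii) Now let $F=(\Delta_g+\lambda^2)u$. Green's formula for \eqref{ode} gives
\[
(\eta^2-\eta'^2)\int u_\eta\overline{u_{\eta'}}\,\frac{dr}{\cos r}=\int\left(u_\eta\overline{F_{\eta'}}-F_\eta\overline{u_{\eta'}}\right)\cos r\,dr.
\]
Any two frequencies of $u$ satisfy $|\eta+\eta'|\ge\lambda$. Put $m(\phi)=\int|u|^2\,dr/\cos r$. By Cauchy--Schwarz, its Fourier coefficient at $\xi\in\beta\Z\setminus\{0\}$ is at most $C\|u\|\|F\|/(\lambda|\xi|)\le C/|\xi|$ in modulus. Its mean is bounded as well. Therefore $\|m\|_{L^2}\le C$, and $\|u\|^2_{\{\phi\in E\}}\le\int_Em\le C|E|^{1/2}$.

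(iii) The Gegenbauer functions $(\cos r)^{|\eta|}C_j^{(|\eta|+1/2)}(\sin r)$, $j\ge0$, form an orthogonal basis of $L^2((-\frac\pi2,\frac\pi2),\cos r\,dr)$. They are eigenfunctions of $-\partial_r^2+\tan r\,\partial_r+\eta^2/\cos^2r$ with eigenvalues $(j+|\eta|+\frac12)^2-\frac14$. Put $\lambda'=(\lambda^2+\frac14)^{1/2}-\frac12$. Since $u_\eta$ has compact support, Parseval's identity in this basis yields
\[
\|F_\eta\|_{L^2(\cos r\,dr)}\ge\lambda\dist(|\eta|-\lambda',\Z)\,\|u_\eta\|_{L^2(\cos r\,dr)}.
\]
For $u=u^\pm$ take $\kappa=e^{\pm2\pi i\lambda'}$. Then $|e^{2\pi i\eta}-\kappa|\le2\pi\dist(|\eta|-\lambda',\Z)$ for every frequency of $u$. Sum over $\eta$ and use \eqref{quasi}.
\end{proof}

\begin{proposition}\label{tube}
There is $n_1$, independent of $\sigma$, such that $\|u^\pm\|_{K_n}\le C/q_n$ for all $n\ge n_1$.
\end{proposition}

\begin{proof}
We write $u=u^\pm$ and drop the index $n$ from $q,\theta,w,L,Y$.

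\smallskip
\noindent\textbf{Step 1. The tube almost closes up.}
If $|\phi|\le L$, write $\phi=\phi'+2\pi qj$ with $0\le\phi'<2\pi q$ and $|j|\le2L$. By \eqref{return}, $\phi$ is congruent modulo $\ell$ to a point within distance $2\ell L\theta=2\ell w$ of $\phi'$. Since $Y$ is $2\pi$-periodic and $1$-Lipschitz in $\phi$,
\[
K_n\subset\varpi(\widetilde K),\qquad\widetilde K=\{|Y|\le(1+2\ell)w,\ -1\le\phi\le2\pi q+1\}.
\]
Lemma \ref{three}(i) gives $\|u\|^2_{K_n}\le Cqw\lambda^{1/2}$. This proves the claim if $\lambda\le q^{-6}w^{-2}$. From now on assume that
\begin{equation}\label{high}
\lambda>q^{-6}w^{-2}.
\end{equation}

\smallskip
\noindent\textbf{Step 2. Turning points.}
Let $K'$ and $K''$ be the images under $\varpi$ of the parts of $\widetilde K$ where $|\cos\phi|\le q^{-5}$ and $|\cos\phi|>q^{-5}$, respectively. The projection of $K'$ to $\R/\ell\Z$ has measure at most $Cq^{-4}$. By Lemma \ref{three}(ii), $\|u\|_{K'}\le C/q$.

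\smallskip
\noindent\textbf{Step 3. Averaging over rotations.}
Where $|\cos\phi|>q^{-5}$ we have $|\partial_\phi Y|\ge cq^{-6}$. For each fixed $r$, the slice of $K''$ is therefore covered by at most $Cq$ arcs of length at most $Cq^6w$.

Let $J=\lceil L\rceil$ and $R(r,\phi)=(r,\phi+2\pi qJ)$. By \eqref{return}, $R$ rotates $B$ through $\pm\ell J\theta$, and $\ell w\le\ell J\theta\le2\ell w$. For large $n$ we have $2\ell wq^9<1$, so any $q^9$ consecutive points of an orbit of $R$ are $w$-separated in $\phi$. Each point of $B$ thus lies in at most $Cq^7$ of the sets $R^jK''$, $0\le j<q^9$. For one of these sets, $\|u\|_{R^jK''}^2\le Cq^{-2}$. Applying Lemma \ref{three}(iii) $jqJ$ times, we get
\[
\|u\|_{K''}\le Cq^{-1}+Cq^{10}L\lambda^{1-\sigma}.
\]
By \eqref{high}, $L\le(q^6\lambda)^{\sigma_0-1}$. Also $q\le C\log\lambda$, because $w^{-2}\ge e^{2q/(2\sigma_0-1)}$. The last term is thus at most
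\[
Cq^{-1}(\log\lambda)^{6\sigma_0+5}\lambda^{\sigma_0-\sigma},
\]
which is less than $q^{-1}$ once $\lambda$ exceeds a threshold independent of $n$.
\end{proof}

The curve $\{r=0\}$ has measure zero. Lemma \ref{split} and Proposition \ref{tube} therefore give
\[
\|f\|_K\le Cq_{n_0}^{-1/2}+C\sum_{n\ge n_0}q_n^{-1}.
\]
We now fix $n_0\ge n_1$, independently of $\sigma$, so that the right-hand side is at most $1/2$. Then \eqref{wp} holds for every $\sigma>\sigma_0$, and Proposition \ref{packets} yields
\begin{equation}\label{upper}
\sigma_*\le\sigma_0.
\end{equation}

\subsection{Lack of observability below $\sigma_0$}
We superpose highest weight spherical harmonics, the classical Gaussian beams of the sphere. On $\widetilde B$ they make sense for non-integer degrees.

\begin{proposition}\label{lower}
If $1<\sigma<\sigma_0$, then \eqref{wp} fails.
\end{proposition}

\begin{proof}
For a small $\eps>0$, define $\lambda$ and $\delta$ by $w_n=\lambda^{-1/2+\eps}$ and $\delta=\lambda^{1-\sigma-2\eps}$. Since $L_n=\lambda^{(1-2\eps)(\sigma_0-1)}$, we can fix $\eps$ so that $\delta L_n\ge\lambda^\eps$. We let $n\to\infty$ and write $W,Y$ for $W_n,Y_n$.

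\smallskip
\noindent\textbf{Step 1. Beams on the band.}
We have $|W-e^{i\phi}\cos r|\le2/q_n$. So $W$ has a logarithm on $\widetilde B$ with $|\im\log W-\phi|\le1$, and the derivatives of $\log W$ are bounded uniformly in $n$. On the sphere, $\Delta W=-2W$ and $\nabla W\cdot\nabla W=-W^2$. Hence
\[
-\Delta W^\nu=\nu(\nu+1)W^\nu\qquad\text{for every real }\nu.
\]
Let $a\in C_0^\infty(\lambda,2\lambda)$. Since $|W|^2=1-Y^2$, integration by parts in $\nu$ gives
\begin{equation}\label{ibp}
\Big|\int a(\nu)W^\nu d\nu\Big|\le\|a^{(N)}\|_{L^1}\,|\log W|^{-N}e^{-\lambda Y^2/2},\qquad N\ge0.
\end{equation}
With $\chi$ as in the proof of Lemma \ref{split}, we may thus define $\mathcal U[a]\in C_0^\infty(B)$ by
\[
\mathcal U[a](r,\phi)=\chi(r)\sum_{j\in\Z}\int a(\nu)W^\nu(r,\phi+j\ell)\,d\nu.
\]

\smallskip
\noindent\textbf{Step 2. Choice of the amplitude.}
Take $a(\nu)=a_0(\nu/\lambda)$, where $a_0\in C_0^\infty(1,2)$ has integral one. At the point $(0,0)$ the term $j=0$ equals $\lambda$, and the other terms sum to $O(\lambda^{-1})$ by \eqref{ibp}. Split $a$ into $O(\lambda/\delta)$ pieces by a smooth partition of unity at scale $\delta$. One piece $b$, supported in an interval $[\nu_0-\delta,\nu_0+\delta]$, satisfies
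\[
|b^{(N)}|\le C_N\delta^{-N},\qquad|u(0,0)|\ge c\delta,\qquad\text{where }u=\mathcal U[b].
\]
By \eqref{ibp},
\begin{equation}\label{beam}
\Big|\int b(\nu)W^\nu d\nu\Big|\le C_N\delta(1+\delta|\phi|)^{-N}e^{-\lambda Y^2/2}.
\end{equation}
In particular $|u|\le C$. Every lift of a point of $B\setminus K_n$ has $|Y|>w_n$ or $|\phi|>L_n$. Since $\lambda w_n^2=\lambda^{2\eps}$ and $\delta L_n\ge\lambda^\eps$, we conclude that $\|u\|_\omega=O(\lambda^{-\infty})$.

\smallskip
\noindent\textbf{Step 3. Spectral localization.}
Put $\lambda_0=(\nu_0(\nu_0+1))^{1/2}$, which is comparable to $\lambda$. On $\supp\chi'$ we have $|Y|\ge c$, so the terms in which $\chi$ is differentiated are exponentially small. Thus
\[
(\Delta_g+\lambda_0^2)^Nu=\mathcal U\big[(\lambda_0^2-\nu(\nu+1))^Nb\big]+O(\lambda^{-\infty}).
\]
After division by $(\lambda\delta)^N$, the new amplitude obeys the same type of bounds as $b$. By \eqref{beam}, $\|(\Delta_g+\lambda_0^2)^Nu\|\le C_N(\lambda\delta)^N$ for every $N$.

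Let $f$ be the orthogonal projection of $u$ onto $\E(\lambda_0,\lambda^\eps\delta)$. On the orthogonal complement of this space, $|\Delta_g+\lambda_0^2|\ge c\lambda^{1+\eps}\delta$. Hence $\|u-f\|_{H^2}=O(\lambda^{-\infty})$. By the Sobolev embedding,
\[
c\delta/2\le|f(0,0)|\le C\lambda^2\|f\|.
\]
Therefore $\|f\|_\omega=O(\lambda^{-\infty})\|f\|$. Since $\lambda^\eps\delta=o(\lambda_0^{1-\sigma})$, this rules out \eqref{wp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thA}]
The metric $g$ does not depend on $\sigma_0$. For $1<\sigma_0<\infty$, combine \eqref{upper} with Propositions \ref{lower} and \ref{packets}. The set $M\setminus\{|r|\le1/4\}$ is contained in all the sets just constructed, so its critical order is $\infty$. The complement of a small closed ball satisfies GCC, so its critical order is $1$ by \cite[Theorem 1]{Ma}.
\end{proof}

\section{Minimal time on analytic manifolds}\label{sec4}

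\subsection{The metrics and their spectrum}
The vector fields $iZ$ and $iQ$ are commuting Killing fields of length one on $\Sp^3$. So $H_\alpha$ has real analytic coefficients, annihilates constants, and is symmetric for the product measure. Its principal symbol is
\[
\sum_j\left(|\xi_j|^2+v_j^2+v_j\,\xi_j(iQ_j)\right),\qquad v_j=l_j-\alpha_j\xi_1(iZ_1),
\]
where $\xi_j\in T^*\Sp^3$ and $l_j$ is dual to $x_j$. As a quadratic form in $(\xi,v)$, it is positive definite with determinant $(3/4)^k$. The substitution $(\xi,l)\mapsto(\xi,v)$ has determinant one. The symbol thus defines an analytic metric $g_\alpha$ whose volume is a constant multiple of the product measure, and $H_\alpha=-\Delta_{g_\alpha}$.

Locally, multiplying $(z_1,z_1')$ by $e^{i\alpha\cdot x}$ turns $V_j$ into $D_{x_j}$. Hence $g_\alpha$ is locally isometric to $g_0$.

There is an orthonormal basis of joint eigenfunctions of $-\Delta_j$, $Z_j$, $D_{\vartheta_j'}$ and $D_{x_j}$, $1\le j\le k$. We write the respective eigenvalues as $X_j^2-1$, $n_j$, $m_j$ and $l_j$. Here $X_j,n_j,m_j,l_j$ are integers, and both $|n_j|$ and $|2m_j-n_j|$ are at most $X_j-1$. The corresponding eigenvalue of $H_\alpha$ is
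\begin{equation}\label{spec}
E=\sum_j\left(X_j^2-1+v_j^2+v_j(2m_j-n_j)\right),\qquad v=l-n_1\alpha.
\end{equation}
In particular,
\begin{equation}\label{En}
E\ge n_1^2\qquad\text{if }|v|_\infty\le1.
\end{equation}

Let $y_j=\vartheta_j'-\vartheta_j\in(-\pi,\pi]$. A joint eigenfunction depends on the angles of the $j$-th sphere through $e^{in_j\vartheta_j}e^{im_jy_j}$. Under the Hopf map $(z,z')\mapsto(2z'\bar z,|z|^2-|z'|^2)$, the angle $y_j$ is the longitude on $\Sp^2$. The complement of $\omega_j$ is the preimage of the cap of radius $\rho$ centred on the equator at longitude $0$. In particular, $\{|y_j|>\rho\}\subset\omega_j$.

From now on $\sigma>2$ and $A=H_\alpha^{\sigma/2}$.

\subsection{The observability inequality}

\begin{proposition}\label{Bupper}
If $\sigma c_\sigma(\alpha)T>2\rho$, then $T_*(\sigma)\le T$.
\end{proposition}

\begin{proof}
The hypothesis forces $\alpha\notin\mathbb Q^k$. Fix $s_0$ with $2\rho/T<s_0<\sigma c_\sigma(\alpha)$.

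\smallskip
\noindent\textbf{Step 1. A polynomial weight.}
Let $a_0(y)=\frac12(\cos\rho-\cos y)_+$. For $|s|\ge s_0$, the integral $\int_0^Ta_0(y-st)\,dt$ is positive. It is continuous in $(y,s)$ and tends to a positive constant, uniformly in $y$, as $|s|\to\infty$. Approximating $a_0$ uniformly from below, we find a real trigonometric polynomial $a$ and $c_1>0$ such that
\begin{equation}\label{weight}
a\le\one_{\{|y|>\rho\}},\qquad\int_0^Ta(y-st)\,dt\ge2c_1\quad\text{for all }y\text{ and all }|s|\ge s_0.
\end{equation}
Put $\eps_0=1/(4\deg a+4)$.

\smallskip
\noindent\textbf{Step 2. Separation of variables.}
We check the hypothesis of Lemma \ref{windows}. Let $f=\one_{[\tau,\tau+L]}(A)f$ and $\lambda=\tau^{1/\sigma}$. The eigenvalues \eqref{spec} present in $f$ lie in $[\lambda^2,\lambda^2+\delta]$, where $\delta=L\lambda^{2-\sigma}$. Take $\tau$ so large that $\delta<\eps_0$.

Multiplication by $\one_\omega$ commutes with all $Z_i$ and $D_{x_i}$. We may therefore assume that all $n_i$ and $l_i$, and hence $v$, are fixed. Choose $j$ with $|v_j|=|v|_\infty$, taking $j=1$ if $v=0$. We observe only on $\omega_j$. Since $\one_{\omega_j}$ commutes with $\Delta_i$ and $D_{\vartheta_i'}$ for $i\ne j$, we may also fix $X_i$ and $m_i$ for $i\ne j$. The pairs $(X,m)=(X_j,m_j)$ present in $f$ then satisfy
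\begin{equation}\label{strip}
X^2+2v_jm\in I,\qquad\text{where $I$ is an interval of length }\delta<\eps_0\le\tfrac14.
\end{equation}

\smallskip
\noindent\textbf{Step 3. Estimate in each case.}

\smallskip
\noindent\emph{First case: $v=0$.}
Then $n_1=0$, and only one value of $X$ occurs. As a function on the first sphere, $e^{itA}f$ is the pull-back of a spherical harmonic on $\Sp^2$. The modulus of such a harmonic is invariant under the antipodal map, and the cap is disjoint from its antipode. Thus $\|e^{itA}f\|_{\omega_1}^2\ge\frac12\|f\|^2$.

\smallskip
\noindent\emph{Second case: $|v_j|\ge\eps_0$.}
We claim that four consecutive values of $m$ cannot all occur. Otherwise, choose a value of $X$ for each of them. By \eqref{strip}, the second differences of the four integers $X^2$ have modulus at most $2\delta<1$, so they vanish. By Fermat's theorem, four squares in arithmetic progression are equal (see \cite{Mo}). Then \eqref{strip} gives $2|v_j|\le\delta$, a contradiction.

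The frequencies $m$ therefore come in runs of length at most three. Let $F(y)$ be a trigonometric polynomial with such frequencies. Applying $|b_1b_2|+|b_2b_3|\le2^{-1/2}\sum|b_i|^2$ to the coefficients in each run, we get
\[
\int\cos y\,|F|^2dy\le\cos\frac\pi4\int|F|^2dy.
\]
We use this in the variable $y_j$ and integrate in the other variables. Since $\cos\rho-\cos y\le2\cdot\one_{\{|y|>\rho\}}$, we obtain
\begin{equation}\label{fermat}
\|e^{itA}f\|^2_{\omega_j}\ge\tfrac12\left(\cos\rho-\cos\tfrac\pi4\right)\|f\|^2.
\end{equation}

\smallskip
\noindent\emph{Third case: $0<|v_j|<\eps_0$.}
Here $n_1\ne0$, and $|n_1|\le\lambda+1$ by \eqref{En}. The speed $s=\sigma\lambda^{\sigma-2}v_j$ thus satisfies
\[
|s|\ge\sigma\lambda^{\sigma-2}\min_{1\le n\le\lambda+1}\langle n\alpha\rangle\ge s_0
\]
for large $\lambda$. Write $f=\sum_Xf_X$ according to the value of $X$. If $(X,m)$ and $(X',m')$ occur and $X\ne X'$, then \eqref{strip} gives $2|v_j||m-m'|\ge1/2$. Hence $|m-m'|>\deg a$, and the functions $e^{itA}f_X$ are orthogonal for the weight $a(y_j)$.

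For fixed $X$, Taylor's formula at $\lambda^2$ gives $E^{\sigma/2}=\tau_X+sm+O(L^2/\tau)$, with $\tau_X$ independent of $m$. For $0\le t\le T$, the function $e^{itA}f_X$ is therefore equal to $e^{it\tau_X}f_X(y_j+st)$, up to an error of norm $O(L^2/\tau)\|f_X\|$. By \eqref{weight},
\[
\int_0^T\|e^{itA}f\|^2_{\omega_j}dt\ge\sum_X\int_0^T\!\!\int_{M_k}a(y_j)|e^{itA}f_X|^2\ge\left(2c_1-O(L^2/\tau)\right)\|f\|^2\ge c_1\|f\|^2
\]
for large $\tau$.

\smallskip
The constants obtained in the three cases are independent of $L$, so Lemma \ref{windows} applies.
\end{proof}

\subsection{Optimality of the time}

\begin{proposition}\label{Blower}
If $\sigma c_\sigma(\alpha)T<2\rho$, then \eqref{obs} fails.
\end{proposition}

\begin{proof}
Let $n\to\infty$ along a sequence on which $n^{\sigma-2}\langle n\alpha\rangle\to c_\sigma(\alpha)$. Choose $l\in\Z^k$ so that $v=l-n\alpha$ has $|v|_\infty=\langle n\alpha\rangle$. Put $n_1=n$, and $n_j=\lfloor\sqrt n\rfloor$ for $j\ge2$.

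Consider the functions $e^{il\cdot x}p$, where $p$ is a holomorphic polynomial that is homogeneous of degree $n_j$ in $(z_j,z_j')$ for each $j$. On this invariant space we have $X_j=n_j+1$ and $\|Q_j\|\le n$. Moreover,
\[
H_\alpha=E_0+\sum_jv_jQ_j,\qquad E_0=\sum_j\left(n_j(n_j+2)+v_j^2\right)=n^2(1+o(1)).
\]
Consequently, on the same space,
\[
A=E_0^{\sigma/2}+\frac12\sum_js_jQ_j+O(n^{\sigma-2}|v|_\infty^2),\qquad s_j=\sigma E_0^{\sigma/2-1}v_j.
\]
The remainder tends to zero. Also, there is $\rho'<\rho$ such that $|s_j|T/2\le\rho'$ for large $n$. Take
\[
f=e^{il\cdot x}\prod_j\left(z_j+e^{-is_jT/2}z_j'\right)^{n_j}.
\]
The operator $e^{its_jQ_j/2}$ shifts $y_j$ by $s_jt$. For $0\le t\le T$, it follows that $e^{itA}f$ differs by $o(\|f\|)$ from a function whose squared modulus is
\[
\prod_j\Big(1+\sin2r_j\cos\big(y_j+s_j(t-T/2)\big)\Big)^{n_j}.
\]
The $j$-th factor is $(1+\cos d_j)^{n_j}$, where $d_j$ is the distance on $\Sp^2$ to a point of the equator with longitude in $[-\rho',\rho']$. On $\omega_j$ we have $d_j\ge\rho-\rho'$. Since every $n_j$ tends to infinity, $\|e^{itA}f\|_\omega=o(\|f\|)$ uniformly on $[0,T]$.
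\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}]
Propositions \ref{Bupper} and \ref{Blower} give the formula for $\sigma>2$. By Dirichlet's theorem, $c_\sigma(\alpha)=0$ for $2<\sigma<2+1/k$. The case $\sigma\le2$ now follows from Proposition \ref{packets}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corB}]
(i) By the definition of $\mu(\alpha)$, we have $c_\sigma(\alpha)=0$ for $\sigma<1+\mu(\alpha)$ and $c_\sigma(\alpha)=\infty$ for $\sigma>1+\mu(\alpha)$.

(ii) We use the existence of points with an exact order of approximation, which goes back to Jarn\'ik. It follows from \cite{BdS} that, if $\psi>0$ is non-increasing and $n^{1+1/k}\psi(n)\to0$, then some $\alpha\in\R^k$ satisfies
\[
0<\liminf_{n\to\infty}\frac{\langle n\alpha\rangle}{n\psi(n)}<\infty.
\]
Take $k>1/(\sigma_0-2)$ and $\psi(n)=n^{1-\sigma_0}(\log(n+2))^b$ with $b\in\{1,0,-1\}$. Then $\sigma_*=\sigma_0$. The time $T_*(\sigma_0)$ is zero for $b=1$, infinite for $b=-1$, and finite and positive for $b=0$. In the last case, multiplying the metric by a suitable constant makes it equal to any given $T_0\in(0,\infty)$.
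\end{proof}

\begin{rem}
If $f$ is an eigenfunction, one can take $\delta=0$, and the proof of \eqref{fermat} works for every $v\ne0$. So for $\alpha\notin\mathbb Q^k$ all eigenfunctions satisfy $\|f\|_\omega\ge c(\rho)\|f\|$. For $k=1$ and a Liouville number $\alpha$, the eigenfunctions are thus uniformly observable although $\sigma_*=\infty$. A gap between stationary and dynamical observability was found earlier on the sphere with a potential \cite{MR2,Ma}.
\end{rem}

\section{Exact controllability for the nonlinear equation}\label{sec5}

We now prove Theorem \ref{thC}. Put $A=\Lambda^\sigma$ and $F(u)=P'(|u|^2)u$. Replacing $u$ by $e^{-iP'(0)t}u$, we may assume that $P'(0)=0$. Recall that $H^s(M)$ is an algebra.

\subsection{Small data}
Since $\omega$ may be irregular, we obtain regularity from a cutoff in time, as in \cite{EZ}. Let $0\le\chi\in C_0^\infty(0,T)$ be equal to $1$ on an interval of length greater than $T_*(\sigma)$. In the notation \eqref{gram}, put $G(t)=G_{\chi\one_{[0,t]}}$. By \eqref{obs}, $G(T)$ is invertible on $L^2(M)$.

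Conjugating $G(t)$ by $e^{i\tau A}$ translates its weight, which has bounded variation. So $\tau\mapsto e^{-i\tau A}G(t)e^{i\tau A}$ is Lipschitz in norm, uniformly in $t$. The same is then true with $G(T)^{-1}$ in place of $G(t)$. Now $f\in H^\sigma(M)$ if and only if $\tau\mapsto e^{-i\tau A}f$ is Lipschitz in $L^2(M)$. Hence $G(t)$ and $G(T)^{-1}$ are uniformly bounded on $H^\sigma(M)$, and on $H^s(M)$ by interpolation. Interpolation and density also show that $G(t)$ is strongly continuous on $H^s(M)$.

On $C([0,T];H^s(M))$ define
\begin{align*}
\varphi(u)&=G(T)^{-1}\Big(e^{-iTA}u_1-u_0-i\int_0^Te^{-i\tau A}F(u)\,d\tau\Big),\\
\Psi(u)(t)&=e^{itA}\Big(u_0+G(t)\varphi(u)+i\int_0^te^{-i\tau A}F(u)\,d\tau\Big).
\end{align*}
The polynomial $F$ vanishes to third order at $0$. So, for small $u_0$ and $u_1$, the map $\Psi$ is a contraction of a small ball. Its fixed point solves \eqref{nls} with $h=i\chi(t)\one_\omega e^{itA}\varphi(u)$, and $u(T)=u_1$.

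\subsection{Large data}
Assume that $\sigma$ is not an even integer. We use the Runge approximation argument for nonlocal operators \cite{DSV,GSU}. It rests on the following antilocality property \cite[Theorem 1.8, $N=1$]{FKU}: if $v\in C^\infty(M)$ and $v=Av=0$ on a nonempty open set, then $v=0$.

This property extends to distributions $v$. Indeed, let $\psi$ be even, with $\widehat\psi\in C_0^\infty(-1,1)$ and $\psi(0)=1$. The operator $\psi(\eps\Lambda)$ is smoothing and commutes with $A$. By finite speed of propagation, it enlarges supports by at most $\eps$. So the property applies to $\psi(\eps\Lambda)v$, and we let $\eps\to0$.

\medskip
\noindent\textbf{Claim.} \emph{For all $u_0\in H^s(M)$ and $\tau,\eps>0$, some control steers $u_0$ to a state with $\|u(\tau)\|_{H^s}<\eps$.}
\medskip

Choose a nonempty open set $O$ with $\overline O\subset\omega$. Choose a real $\zeta\in C^\infty(M)$ with $\zeta=0$ on $O$ and $\zeta=1$ outside $\omega$. Suppose that $v\in H^{-s}(M)$ annihilates $\{\zeta Aw:w\in C_0^\infty(O)\}$. Then $\zeta v$ and $A(\zeta v)$ vanish on $O$, so $\zeta v=0$. By the Hahn--Banach theorem, the closure of this space in $H^s(M)$ contains $\zeta C^\infty(M)$.

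Let $\eta\in(0,1)$. Take a smooth $\tilde u_0$ with $\|u_0-\tilde u_0\|_{H^s}<\eta$, and put
\[
U=(1-t/\tau)\tilde u_0,\qquad S=i\partial_tU+AU+F(U).
\]
By the density just proved and a partition of unity in time, there is $w\in C_0^\infty(O\times(0,\tau))$ such that $\zeta(S+Aw)$ has norm less than $\eta$ in $L^1(0,\tau;H^s(M))$. Consider
\[
i\partial_tz+Az+\zeta\big(F(U+z)-F(U)\big)=-\zeta(S+Aw),\qquad z(0)=u_0-\tilde u_0.
\]
The function $U$ is bounded in $H^s(M)$ independently of $\eta$. By Gronwall's inequality, for small $\eta$ the solution exists on $[0,\tau]$ and satisfies $\|z(t)\|_{H^s}\le C\eta$.

Set $u=U+w+z$ and $h=i\partial_tu+Au+F(u)$. Then $h\in C([0,\tau];H^s(M))$. Outside $\omega$ we have $w=0$ and $\zeta=1$, so $h=0$ there. Since $u(0)=u_0$ and $u(\tau)=z(\tau)$, the Claim follows.

\medskip
To finish, choose $\tau>0$ with $T-2\tau>T_*(\sigma)$. The Claim steers $u_0$ to a small state in time $\tau$. By the symmetry $u(t)\mapsto\overline{u(T-t)}$, it also steers some small state to $u_1$ in time $\tau$. The result for small data joins these two states during $[\tau,T-\tau]$. This proves Theorem \ref{thC}.\qed

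\section{Concluding remarks and open problems}\label{sec6}

On the surfaces of Theorem \ref{thA}, the class of control regions of the linear equation grows strictly with $\sigma\ge1$. This bears on Problem $\mathcal B$ of \cite{CP}: no single condition on $(M,g,\omega)$ characterizes observability for two different orders $\sigma\ge1$. Theorem \ref{thB} shows in addition that the critical order can be discontinuous at every point of an analytic family of locally isometric metrics.

Our examples have either an irregular control region or dimension at least four.

\medskip
\noindent\textbf{Problem 1:} On a real-analytic surface, is the critical order of an open set with analytic boundary always rational or infinite?

\medskip
\noindent\textbf{Problem 2:} Is every number in $(1,2)$ the critical order of an open set with smooth boundary in some closed manifold?

\medskip
Theorem \ref{thC} gives only a sufficient condition, and we have not shown that the nonlinear equation is uncontrollable below the critical order.

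\medskip
\noindent\textbf{Problem 3:} When $P'$ is not constant, what is the threshold for exact controllability of \eqref{nls} in the energy space on these examples?

\end{document}
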